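# Online Inference with Stochastic Gradient Descent up to the Optimal Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large the dimension $d$ of a smooth, possibly nonconvex stochastic optimization problem can be if $n$ observations are to give confidence intervals of length $O(n^{-1/2})$ for a coordinate, or another smooth functional, of a local minimizer. Without sparsity or a model for the data, the theory of averaged stochastic gradient descent (SGD) for general losses stops at $d\approx n^{1/2}$. The best general offline guarantee known to us, for the jackknife, stops at $d\approx n^{2/3}$.

We show that the threshold is $n^{1-1/s}$ when the gradient has $s$ bounded derivatives, and that one pass of plain SGD reaches it. The estimator fits a polynomial in $1/t$ to the trajectory and reports the intercept. Its error is of order $n^{-1/2}+(d/n)^{s/2}$, which no method, online or offline, can improve. Below the threshold it is asymptotically normal with the efficient variance, and an online multiplier bootstrap gives asymptotically exact intervals. For analytic losses, including misspecified logistic regression, the results hold up to $d=n/\mathrm{polylog}(n)$.

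The main intermediate result is a stochastic expansion of the SGD iterate to every order, with constants that do not depend on the dimension.

## 1 Introduction

Many tasks in statistics and machine learning ask for a local minimizer $\theta^*$ of
$$F(\theta)=\mathbb E f(\theta;Z),\qquad \theta\in\mathbb R^d,$$
given i.i.d. observations $Z_1,\dots,Z_n$. When $n$ and $d$ are both large, the standard method is SGD,
$$\theta_{t+1}=\theta_t-\gamma_t\nabla f(\theta_t;Z_t).\tag{1}$$
We want a confidence interval for a scalar $\varphi(\theta^*)$, such as a coefficient or a prediction.

In fixed dimension this problem is well understood. The average of the iterates is asymptotically normal (Ruppert, 1988; Polyak and Juditsky, 1992). Intervals can be built from batch means (Chen et al., 2020) or from randomly reweighted copies of the recursion (Fang et al., 2018). Shao and Zhang (2022) and Sheshukova et al. (2025) give finite-sample versions. These analyses linearize the gradient at $\theta^*$ and bound what is left by the squared estimation error, which is of order at least $d/n$. They therefore need $d=o(\sqrt n)$. For least squares, where the gradient is linear, Agrawalla et al. (2025) reach $n\gtrsim d^{1+\delta}$.

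The same obstacle appears offline. General M-estimators need $d^2\ll n$, up to logarithms (Portnoy, 1988; He and Shao, 2000). Lin et al. (2024) show that the plug-in estimator does fail beyond this point, and that a jackknife correction works when $n\gtrsim d^{3/2}$. Chang et al. (2023) reach the same range for projection parameters in linear regression. Theory for proportional dimension, such as that of Sur and Candès (2019), relies on a model for the design, and standard resampling fails there (El Karoui and Purdom, 2018; Clarté et al., 2024).

To our knowledge, two questions have remained open for general losses. What is the largest dimension that permits root-$n$ inference? Can it be reached by a method that sees each observation once and stores only $O(d)$ numbers? We answer both. Our contributions are as follows.

- **The optimal rate.** If the gradient has $s$ derivatives with bounded directional moments, a signed average of one SGD trajectory has error $O(n^{-1/2}+(d/n)^{s/2})$ (Corollary 1). A matching lower bound holds for all estimators, even for one coordinate of a strongly convex problem (Theorem 3). Root-$n$ estimation is thus possible exactly when $d=O(n^{1-1/s})$.

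- **Efficient online intervals.** If $d=o(n^{1-1/s})$, the estimator has the classical influence function (Theorem 2) and the online multiplier bootstrap is consistent (Theorem 4). The dependence of our bounds on $s$ is explicit. For analytic losses we can take $s\asymp\log n$, which allows $d=n/\mathrm{polylog}(n)$.

- **An expansion to all orders.** Up to a small remainder, $\varphi(\theta_t)-\varphi(\theta^*)$ is a linear function of the gradient noise plus a deterministic polynomial in $1/t$ (Theorem 1). The algorithm never estimates the derivatives of $F$ that determine this polynomial.

The closest work on the rate concerns smooth functionals of a Gaussian mean, where $n^{-1/2}+(d/n)^{s/2}$ is known to be minimax (Nemirovski, 2000; Koltchinskii and Zhilova, 2021). Our lower bound adapts the bump construction used there. Koltchinskii and Li (2023) treat functionals of other parameters, such as covariance matrices, by Taylor expansion and sample splitting. Higher-order influence functions (Robins et al., 2008) are related. These methods are offline. The functional estimation results also start from a parameter whose linear forms can already be estimated at rate $n^{-1/2}$. For a general risk minimizer, that step is itself the problem.

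### 1.1 Notation and Global Assumptions

We write $|\cdot|$ for the Euclidean norm and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. The norm of a $k$-linear form is $\|T\|=\sup|T[u_1,\dots,u_k]|$ over unit vectors. We abbreviate $T[\Delta,\dots,\Delta]$ as $T[\Delta^k]$. The loss, the data distribution and the functional may all depend on $n$.

The following conventions hold throughout.

- The first $m-1$ observations form a burn-in, in which any procedure may be used to produce $\theta_m$. All probabilities are conditional on the burn-in. From time $m$ on we run (1) with $\gamma_t=c/t$.
- The smoothness $s\ge2$ is an integer, and $J=\lfloor(s-1)/2\rfloor$.
- With $\mu,L,R$ as in Section 3.1, let $\Lambda=\max\{s,L,1/\mu,R,1/R\}$. The letter $C$ denotes a quantity $\Lambda^a$, where $a$ is an absolute constant that may change from line to line. Factors such as $C^s$ are always written out.

### 1.2 Outline of the Paper

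Section 2 defines the estimator. Section 3 gives the expansion and the upper and lower bounds. Section 4 constructs confidence intervals, and Section 5 gives examples. Section 6 discusses limitations. All proofs are in the appendix.

## 2 Preliminaries and Background

Put
$$A=\nabla^2F(\theta^*),\qquad \xi_t=\nabla f(\theta^*;Z_t),\qquad v=\nabla\varphi(\theta^*),\qquad \sigma^2=\mathrm{Var}(v^TA^{-1}\xi_t).$$
In fixed dimension, the empirical risk minimizer and the Polyak–Ruppert average both have influence function $-v^TA^{-1}\xi_t$. The variance $\sigma^2$ is optimal in the local asymptotic minimax sense (see Duchi and Ruan, 2021).

In high dimension the difficulty is bias. Suppose $Z\sim N(\theta^*,I_d)$ and $\varphi(\theta)=|\theta|^2$. Plugging in the mean of $t$ observations gives bias $d/t$, which dominates the standard error once $d\gg\sqrt t$. For a nonquadratic loss the same effect occurs even when $\varphi$ is linear.

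The bias, however, depends on $t$ in a simple way, and an online algorithm visits every $t$. We therefore regress $\varphi(\theta_t)$ on $1,t^{-1},\dots,t^{-J}$ and keep the intercept. Explicitly, let $t_0=\lceil n/\sqrt c\rceil$. Among polynomials $P$ of degree at most $J$ with $P(0)=1$, take the one that minimizes $S=\sum_{t=t_0}^nP(t_0/t)^2$. Set
$$a_t=P(t_0/t)/S\quad\text{for }t_0\le t\le n,\qquad a_t=0\quad\text{otherwise}.$$
The normal equations give
$$\sum_ta_t=1,\qquad \sum_ta_tt^{-j}=0\quad(1\le j\le J).\tag{2}$$
Our estimator is
$$\hat\varphi=\sum_ta_t\varphi(\theta_t).$$
For $J=0$ this is the usual tail average. The single vector $\sum_ta_t\theta_t$ serves all linear functionals.

> **Algorithm 1: Extrapolated averaging with the multiplier bootstrap**
>
> **Input:** burn-in output $\theta_m$, horizon $n$, constants $c$ and $J$, number of replicas $B$.
>
> 1. Compute the coefficients of $P/S$, which do not depend on the data.
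> 2. For $b=0,\dots,B$, set $\theta^{(b)}_m=\theta_m$ and $\hat\varphi^{(b)}=0$.
> 3. For $t=m,\dots,n$ and $b=0,\dots,B$:
>    - add $a_t\varphi(\theta_t^{(b)})$ to $\hat\varphi^{(b)}$;
>    - set $W_t^{(b)}=1$ if $b=0$, and otherwise draw it independently and uniformly from $\{0,2\}$;
>    - set $\theta^{(b)}_{t+1}=\theta^{(b)}_t-(c/t)W_t^{(b)}\nabla f(\theta_t^{(b)};Z_t)$.
>
> **Output:** $\hat\varphi=\hat\varphi^{(0)}$ and the replicas $\hat\varphi^{(1)},\dots,\hat\varphi^{(B)}$.

Each path stores one $d$-vector and evaluates at most one gradient per observation.

Removing bias by extrapolation is an old idea. It underlies the generalized jackknife (Schucany et al., 1971) and the weak error expansion of Talay and Tubaro (1990). For stochastic approximation in fixed dimension, Dieuleveut et al. (2020), Huo et al. (2023) and Li et al. (2026) extrapolate across runs with different constant stepsizes. Here we extrapolate along one run, and we show that this gives the optimal dependence on dimension.

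## 3 Estimation at the Optimal Rate

We first state the conditions and the expansion of a single iterate. We then bound the error of $\hat\varphi$ and show that the bound cannot be improved.

### 3.1 Conditions and Setup

Let $\mathbb B$ be the closed ball of radius $R$ around $\theta^*$, and let $0<\mu\le1\le L$.

**(C1)** For all $\theta\in\mathbb B$, $\langle\nabla F(\theta),\theta-\theta^*\rangle\ge\mu|\theta-\theta^*|^2$. Also, $|\theta_m-\theta^*|\le R/2$.

**Remark.** *Convexity is not required, and nothing is assumed outside $\mathbb B$. The burn-in only needs constant accuracy. If $F$ has several minimizers that satisfy the conditions, the results apply to whichever one the burn-in has approached.*

**(C2)** The loss $f(\cdot;z)$ is $s+1$ times continuously differentiable on $\mathbb B$. For all $\theta\in\mathbb B$, $1\le j\le s+1$ and unit vectors $u_1,\dots,u_j$,
$$\big\|\nabla^jf(\theta;Z)[u_1,\dots,u_j]\big\|_{2s}\le L^j.$$

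**Remark.** *The point and the directions are fixed before the moment is taken. The gradient may therefore have length of order $\sqrt d$, and the Hessian of one observation may have norm of order $d$. Condition (C2) allows differentiation under the expectation. Together with (C1), it gives $\mathbb E\xi_t=0$ and $\mu I\preceq A\preceq L^2I$.*

**(C3)** The functional $\varphi$ is $s$ times continuously differentiable on $\mathbb B$, with $\|\nabla^j\varphi\|\le L^j$ there for $1\le j\le s$.

**(C4)** The tuning parameters satisfy $c\ge\Lambda^{a_0}$, $m\ge c^3d$ and $n\ge cm$, where $a_0$ is a sufficiently large absolute constant.

### 3.2 Expansion of the Iterates

Define the linearized recursion by $U_m=0$ and
$$U_{t+1}=(I-\gamma_tA)U_t-\gamma_t\xi_t.\tag{3}$$
Let $\Omega_0$ be the event that $\theta_t\in\mathbb B$ for all $t\ge m$.

**Theorem 1.** *Under (C1)–(C4), $\mathbb P(\Omega_0^c)\le C/c$. There are deterministic numbers $b_1,\dots,b_J$ such that, for all $t\ge m$,*
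$$\Big\|\Big(\varphi(\theta_t)-\varphi(\theta^*)-v^TU_t-\sum_{j=1}^Jb_jt^{-j}\Big)\mathbb 1_{\Omega_0}\Big\|_2\le\frac{C\sqrt{cm}}t+\Big(\frac{Cm}t\Big)^{s/2}.$$

The proof treats the pair $(\theta_t-\theta^*,\ d\gamma_t)$ as a time-homogeneous Markov chain. Its generator acts on polynomials in this pair with a norm that does not depend on $d$. Polynomials in $d\gamma_t$ alone decay slowly, and they have an invariant complement on which the generator contracts quickly. The slow component of $\varphi$ is the polynomial in $1/t$. The fast component is a weighted sum of martingale differences, up to a small error.

### 3.3 Bounds on the Estimation Error

**Theorem 2.** *Under (C1)–(C4),*
$$\Big\|\Big(\sqrt n\,(\hat\varphi-\varphi(\theta^*))+\frac1{\sqrt n}\sum_{t=m}^nv^TA^{-1}\xi_t\Big)\mathbb 1_{\Omega_0}\Big\|_2\le\varepsilon_n,$$
*where*
$$\varepsilon_n=Cc^{-1/16}+Cc\sqrt{m/n}+\sqrt n\,(Ccm/n)^{s/2}.$$

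**Corollary 1.** *Assume (C1)–(C3), and let $\beta\in(0,1)$. There are constants $c$ and $K$, depending only on $\Lambda$ and $\beta$, such that for $m=\lceil c^3d\rceil$ and all $n\ge cm$,*
$$\mathbb P\Big(|\hat\varphi-\varphi(\theta^*)|\le K\big(n^{-1/2}+(d/n)^{s/2}\big)\Big)\ge1-\beta.$$

If $n<cm$, then $d/n$ is bounded below and the trivial estimate $\varphi(\theta_m)$ already has this rate. The next theorem shows that the rate is optimal.

**Theorem 3.** *For each $s\ge2$ there is $\kappa_s>0$ with the following property. For all $3\le d\le n$, there are a strongly convex loss $f$ and a finite family of Gaussian distributions, each satisfying (C1) and (C2) with $\mu=1/2$, $R=2$, $L=3+2s$ and $\theta_m=0$. For every estimator $T=T(Z_1,\dots,Z_n)$ of the first coordinate $\theta_1^*$, some distribution in the family has*
$$\mathbb P\Big(|T-\theta^*_1|\ge\kappa_s\max\{n^{-1/2},(d/n)^{s/2}\}\Big)\ge\frac14.$$

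The estimator in Theorem 3 may know the loss and the family, and it may use unlimited time and memory. Applying the theorem to the midpoint of an interval shows that uniformly valid 95% intervals of length $O(n^{-1/2})$ do not exist when $d/n^{1-1/s}\to\infty$. The exponents $1/2$ and $2/3$ are the cases $s=2$ and $s=3$.

## 4 Bootstrap Confidence Intervals

We let $n\to\infty$ in one of two regimes.

**(R1) Finite smoothness.** The parameters $s$ and $\Lambda$ are fixed, $c\to\infty$, $m\ge c^3d$, and $c^2m=o(n^{1-1/s})$.

**(R2) Analytic smoothness.** Here $s=\lceil2\log n\rceil$ and $\Lambda\le(\log n)^\kappa$ for a constant $\kappa$. We take $c=(\log n)^{\kappa'}$, where $\kappa'$ is a sufficiently large multiple of $\kappa$, and $c^3d\le m\le n/c^3$.

**Remark.** *Tuning as in (R1) exists whenever $d=o(n^{1-1/s})$. Tuning as in (R2) exists whenever $d\le n/(2(\log n)^{6\kappa'})$.*

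Let $\mathbb P_*$ denote probability conditional on the data. Let $t_{B,q}$ be the $q$-quantile of Student's distribution with $B$ degrees of freedom.

**Theorem 4.** *Assume (C1)–(C3), either (R1) or (R2), and that $\sigma$ is bounded away from zero.*

*(a) $\sqrt n(\hat\varphi-\varphi(\theta^*))/\sigma$ converges in distribution to $N(0,1)$.*

*(b) In probability,*
$$\sup_x\Big|\mathbb P_*\big(\sqrt n(\hat\varphi^{(1)}-\hat\varphi)\le x\big)-\mathbb P\big(\sqrt n(\hat\varphi-\varphi(\theta^*))\le x\big)\Big|\to0.$$

*(c) Fix $B\ge1$ and $\alpha\in(0,1)$, and let $\hat\tau^2=B^{-1}\sum_{b=1}^B(\hat\varphi^{(b)}-\hat\varphi)^2$. Then*
$$\mathbb P\big(|\hat\varphi-\varphi(\theta^*)|\le t_{B,1-\alpha/2}\,\hat\tau\big)\to1-\alpha.$$

A replica is itself an SGD run for the same objective, so any linearization of the original run also applies to it. This argument is due to Fang et al. (2018), and Zhong et al. (2023) used it locally around a minimizer of a nonconvex objective. In high dimension a replica has its own bias coefficients $b_j$, because its noise is larger. The weights (2) remove these too. The Student interval with a fixed number of replicas follows Lam and Wang (2023).

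## 5 Examples

Both examples have the form
$$f(\theta;Z)=\ell(x_1^T\theta,\dots,x_k^T\theta;y),\qquad Z=(x_1,\dots,x_k,y),$$
with $k$ fixed. For a constant $K\ge1$, we assume that $|\theta^*|\le K$ and that
$$\|u^Tx_i\|_q\le Kq,\qquad\|y\|_q\le Kq,\qquad\|\nabla_z^j\ell(z;y)\|\le(Kj)^{Kj}(1+|z|+|y|)^K\tag{4}$$
for all unit vectors $u$ and all $q,j\ge1$. The coordinates of the features may be dependent, and their covariance is unknown. The target is $v^T\theta^*$ for a unit vector $v$, with $\sigma$ bounded away from zero. Appendix F verifies the conditions.

### 5.1 Example 1: Logistic Regression and Sigmoid Least Squares

Let $k=1$, $y\in\{0,1\}$ and $\mathbb Exx^T\succeq I/K$. Write $g(z)=(1+e^{-z})^{-1}$. We consider two losses:

- the logistic loss, with no assumption on the law of $y$ given $x$;
- the nonconvex loss $\frac12(y-g(x^T\theta))^2$, under the model $\mathbb E[y\mid x]=g(x^T\theta^*)$.

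In both cases (C1) holds with $\theta_m=0$, so no burn-in procedure is needed. Algorithm 1 gives asymptotically exact intervals, centered at an efficient estimator, whenever $d\le n/(\log n)^{K'}$. The constant $K'$ depends only on $K$.

### 5.2 Example 2: Networks of Fixed Width and Phase Retrieval

Condition (4) on $\ell$ also covers the squared error of a one-hidden-layer tanh or sigmoid network of fixed width, and the phase retrieval loss $(y-(x^T\theta)^2)^2$. These objectives have several minimizers.

At each local minimizer whose Hessian is bounded below by a constant, the inequality in (C1) holds on a ball of constant radius $R$. Conditional on the burn-in ending within $R/2$ of that minimizer, Theorem 4 again applies up to $d=n/\mathrm{polylog}(n)$.

## 6 Discussion

For losses whose gradient has $s$ bounded derivatives, the critical dimension for root-$n$ inference is $n^{1-1/s}$. Restricting the method to one pass, first-order information and linear memory does not change this threshold. Below it, the restriction does not change the asymptotic variance either.

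The results have limitations. In the multimodal case we assume that the burn-in finds a basin, and we do not bound the time this takes. The constants and the logarithmic exponent are not optimized, and we give no data-driven choice of $c$ or $m$ and no numerical study. For analytic losses, the range between $n/\mathrm{polylog}(n)$ and $n$ remains open.

---

# Appendix

## A Results Supporting Theorem 1

### A.1 Setup

For a random vector $V$, let $\|V\|_\circ=\sup_{|u|=1}\|u^TV\|_{2s}$. Minkowski's inequality applied to $\sum_iV_i^2$ gives the first of the bounds
$$\|V\|_{2s}\le\sqrt d\,\|V\|_\circ,\qquad|\mathbb EV|\le\|V\|_\circ.\tag{5}$$
Put $\eta_t=d\gamma_t$. By (C4), for $t\ge m$ we have $\gamma_t\le\eta_t\le c^{-2}$ and $\eta_t\le m/t$. We use without further comment that $1/c$, $\gamma_t$ and $\eta_t$ are smaller than any required $1/C$.

**A global extension.** Let $\xi=\nabla f(\theta^*;Z)$. Define
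$$G(\Delta)=\begin{cases}\nabla f(\theta^*+\Delta;Z),&|\Delta|\le R,\\ \xi+A\Delta,&|\Delta|>R.\end{cases}$$
Then, for every $\Delta$,
$$\langle\mathbb EG(\Delta),\Delta\rangle\ge\mu|\Delta|^2,\qquad\|\xi\|_\circ\le L,\qquad\|G(\Delta)-\xi\|_\circ\le L^2|\Delta|.\tag{6}$$
Let $G_t$ be $G$ evaluated with $Z=Z_t$. Set $\Delta_m=\theta_m-\theta^*$ and $\Delta_{t+1}=\Delta_t-\gamma_tG_t(\Delta_t)$. This sequence equals $\theta_t-\theta^*$ up to and including the first exit from the ball. Hence $\Omega_0=\{\sup_t|\Delta_t|\le R\}$, and the two sequences coincide on $\Omega_0$.

Let $H_l=\nabla^{l+1}f(\theta^*;Z)/l!$, viewed as a vector-valued $l$-linear map, and let $\hat G(\Delta)=\sum_{l=0}^{s-1}H_l[\Delta^l]$. By (C2) and Taylor's formula with integral remainder, for unit vectors $u_i$ and $|\Delta|\le R$,
$$\|H_l[u_1,\dots,u_l]\|_\circ\le L^{l+1},\qquad\|G(\Delta)-\hat G(\Delta)\|_\circ\le L^{s+1}|\Delta|^s.\tag{7}$$

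**Test functions.** Fix
$$r=\min\Big\{R,\frac\mu{32sL^3}\Big\},\qquad\lambda=\frac{\mu r^2}{128s^2L^2}.$$
Both are at least $1/C$. Consider series $p(\Delta,\eta)=\sum_{j,k}\eta^jT_{jk}[\Delta^k]$, where $T_{jk}$ is a symmetric $k$-linear form. Define
$$N(p)=\sum_{j,k}\lambda^jr^k\|T_{jk}\|,\qquad\rho(\Delta,\eta)=\max\Big\{\frac{|\Delta|}r,\sqrt{\frac\eta\lambda}\Big\}.$$
Symmetrizing a form does not increase its norm, so $N$ can be bounded using nonsymmetric representations.

The *order* of the term $(j,k)$ is $2j+k$. A term $p$ of order $w$ satisfies $|p(\Delta,\eta)|\le N(p)\rho^w$.

Let $\mathcal V$ be the span of the terms of order $1,\dots,s-1$, with norm $N$. Write $\mathcal V=\mathcal V_0\oplus\mathcal V_1$, where $\mathcal V_0$ contains the terms with $k=0$ and $\mathcal V_1$ those with $k\ge1$. The part of $p$ of order one is a linear form in $\Delta$, which we write as $v(p)^T\Delta$. Finally, define
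$$\mathcal A\big(\eta^jT[\Delta^k]\big)=k\,\eta^jT[A\Delta,\Delta^{k-1}].$$
This operator preserves $(j,k)$, and $\|\mathcal A\|\le sL^2$ on $\mathcal V$.

### A.2 Proof of Theorem 1

The bound on $\mathbb P(\Omega_0^c)$ is in Lemma 1. Let $p$ be the Taylor polynomial of degree $s-1$ of $\Delta\mapsto\varphi(\theta^*+\Delta)-\varphi(\theta^*)$. Then $p\in\mathcal V_1$, $v(p)=v$ and $N(p)\le\sum_{k\ge1}(Lr)^k\le1$.

Take $\mathcal L$ from Lemma 2, and $\mathcal B$, $\Pi$ and $\Gamma=I-\Pi$ from Lemma 3. Since $\Pi p\in\mathcal V_0$, we can write $(\Pi p)(\eta_t)=\sum_{j=1}^Jb_jt^{-j}$ with coefficients that do not depend on $t$. On $\Omega_0$, the Taylor remainder of $\varphi$ is at most $L^s|\Delta_t|^s$. By Lemma 1, its $L^2$ norm is at most $(Cm/t)^{s/2}$. It remains to bound $(\Gamma p)(\Delta_t,\eta_t)-v^TU_t$.

Fix $t$. Set $p_t=p$ and $p_i=(I-\gamma_i\mathcal B)p_{i+1}$ for $m\le i<t$. Lemma 3 gives
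$$N(p_i)\le\pi_i:=\prod_{l=i}^{t-1}\Big(1-\frac{c\mu}{2l}\Big),\qquad N(\Gamma p_i)\le2\pi_i,\qquad(I-\gamma_i\mathcal L)\Gamma p_{i+1}=\Gamma p_i.$$
Elements of $\mathcal V_0$ have no part of order one. By Lemma 2(a), the vectors $v_i=v(\Gamma p_i)$ therefore satisfy $v_t=v$ and $v_i=(I-\gamma_iA)v_{i+1}$. By (3),
$$v^TU_t=-\sum_{i=m}^{t-1}\gamma_iv_{i+1}^T\xi_i.$$

Let $Y_i=(\Gamma p_i)(\Delta_i,\eta_i)$, and let $\mathbb E_i$ be expectation given $Z_1,\dots,Z_{i-1}$. Telescoping gives
$$Y_t-v^TU_t=Y_m+\sum_{i=m}^{t-1}(\mathbb E_iY_{i+1}-Y_i)+\sum_{i=m}^{t-1}\big(Y_{i+1}-\mathbb E_iY_{i+1}+\gamma_iv_{i+1}^T\xi_i\big).$$
By Lemma 1, $\rho_i=\rho(\Delta_i,\eta_i)$ satisfies $\|\rho_i\|_{2s}\le\sqrt{Cm/i}$. We bound the three terms using Lemma 5 with $a=c\mu/2$.

The first term satisfies
$$|Y_m|\le2\pi_m(\rho_m+\rho_m^s)\le(Cm/t)^{s/2}.$$
By (9), the $L^2$ norm of the second is at most
$$\sum_i\pi_{i+1}\gamma_i(Cm/i)^{s/2}\le(Cm/t)^{s/2}.$$
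The third is a sum of martingale differences. By (10), $\pi_{i+1}\le1$ and $\gamma_i\le1$, its second moment is at most
$$\sum_i\pi_{i+1}\Big(C\gamma_i^2\frac mi+\gamma_i\Big(\frac{Cm}i\Big)^s\Big)\le\frac{Ccm}{t^2}+\Big(\frac{Cm}t\Big)^s.$$
Adding these bounds proves the theorem. ∎

### A.3 Related Lemmas

**Lemma 1.** *For $t\ge m$, $\|\Delta_t\|_{2s}\le\sqrt{Cm/t}$. Moreover, $\mathbb P(\Omega_0^c)\le C/c$.*

*Proof.* Let $q=2s\ge4$. Taylor's formula gives
$$|x+y|^q\le|x|^q+q|x|^{q-2}\langle x,y\rangle+q^2(|x|+|y|)^{q-2}|y|^2.$$
Separating the cases $|y|\le|x|/q$ and $|y|>|x|/q$ shows that the last term is at most $|x|^{q-2}(2q|y|)^2+(2q|y|)^q$.

Take $x=\Delta_t$ and $y=-\gamma_tG_t(\Delta_t)$. By (5) and (6), the conditional $L^q$ norm of $2qy$ is at most $\sqrt{\gamma_t}\,z$, where $z=z_0(1+|\Delta_t|)$ and $z_0=2qL^2\sqrt{\eta_t}\le\sqrt\mu/2$. Thus
$$\mathbb E_t|\Delta_{t+1}|^q\le(1-q\mu\gamma_t)|\Delta_t|^q+\gamma_t\big(|\Delta_t|^{q-2}z^2+z^q\big).$$
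If $z\le\sqrt\mu|\Delta_t|$, the bracket is at most $2\mu|\Delta_t|^q$. Otherwise $z_0|\Delta_t|\le z/2$, so $z\le2z_0$, and the bracket is at most $2(2z_0/\sqrt\mu)^q\le(C\eta_t)^s$. In both cases,
$$\mathbb E_t|\Delta_{t+1}|^q\le(1-\mu\gamma_t)|\Delta_t|^q+\gamma_t(Cm/t)^s.$$
Lemma 5 gives the first claim.

For the second claim, (6) gives
$$|\Delta_{t+1}|^2\le|\Delta_t|^2-2\gamma_t\langle\Delta_t,G_t(\Delta_t)-\mathbb E_tG_t(\Delta_t)\rangle+\gamma_t^2|G_t(\Delta_t)|^2.$$
Sum this up to the first exit from the ball, and use $\sum_{t\ge m}\gamma_t^2\le2c^2/m$. The stopped martingale has second moment at most $Cc^2/m$. The sum of the last terms has mean at most $Cc^2d/m$. Since $|\Delta_m|\le R/2$, an exit forces one of the two to exceed $3R^2/8$. The inequalities of Doob and Markov bound the probability of this by $Cc^2d/m\le C/c$. ∎

**Lemma 2.** *There is a linear map $\mathcal L:\mathcal V\to\mathcal V$, not depending on $t$, with the following properties.*

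*(a) $\mathcal L$ maps $\mathcal V_0$ to itself, and*
$$\|\mathcal L-\mathcal A\|\le\mu/4,\qquad\|\mathcal L|_{\mathcal V_0}\|\le2s/c,\qquad v(\mathcal Lp)=Av(p).\tag{8}$$

*(b) Fix $t\ge m$, $\Delta\in\mathbb R^d$ and $p\in\mathcal V$. Write $\gamma=\gamma_t$, $\eta=\eta_t$, $\rho=\rho(\Delta,\eta)$ and $p'=p(\Delta-\gamma G(\Delta),\eta_{t+1})$. Then*
$$|\mathbb Ep'-(p-\gamma\mathcal Lp)(\Delta,\eta)|\le\gamma(C\rho)^sN(p),\tag{9}$$
$$\|p'-\mathbb Ep'+\gamma v(p)^T\xi\|_2\le C\gamma(\rho+\rho^s)N(p).\tag{10}$$

*Proof.* The norm $N$ is a sum over terms. It therefore suffices to treat a single term $p=\eta^jT[\Delta^k]$ of order $w<s$, with $N(p)=1$.

*Step 1: construction of $\mathcal L$.* We have $\gamma=\eta/d$ and $\eta_{t+1}=\eta/(1+x)$, where $x=1/t=\eta/(cd)$. Hence
$$\eta_{t+1}^j=\eta^j(1-\gamma h_j),\qquad h_j=\frac{1-(1+x)^{-j}}{cx}.$$
Here $h_j$ is a power series in $\eta$, and $h_0=0$. With $x_0=\lambda/(cd)$,
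$$N(h_j)=\frac{(1-x_0)^{-j}-1}{cx_0}\le\frac{2s}c.$$

Since $\mathbb EH_0=0$ and $\mathbb EH_1=A$, the binomial formula gives
$$\eta^j\,\mathbb ET[(\Delta-\gamma\hat G)^k]=p-\gamma(\mathcal Ap+Q),$$
where
$$Q=k\eta^j\sum_{l=2}^{s-1}T\big[\mathbb EH_l[\Delta^l],\Delta^{k-1}\big]+\eta^j\sum_{i=2}^k\binom ki\Big(-\frac\eta d\Big)^{i-1}\mathbb ET[\Delta^{k-i},\hat G^i].$$
By (7), the first sum has $N$-norm at most $sr^{-1}\sum_{l\ge2}L^{l+1}r^l\le2sL^3r\le\mu/16$.

In the second sum, expand each copy of $\hat G$. By (5), (7) and Hölder's inequality, the multilinear form
$$\mathbb ET\big[\,\cdot\,,\dots,\cdot\,,H_{l_1}[\,\cdot\,],\dots,H_{l_i}[\,\cdot\,]\big]$$
has norm at most $\|T\|d^{i/2}\prod_{e=1}^iL^{l_e+1}$. The dimension now cancels, because $d^{i/2}\le d^{i-1}$ for $i\ge2$. Since $\sum_lL^{l+1}r^l\le2L$, the second sum has $N$-norm at most
$$\lambda^{-1}\sum_{i\ge2}(2sL\lambda/r)^i\le8s^2L^2\lambda/r^2=\mu/16.$$
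Thus $N(Q)\le\mu/8$.

Multiplying by $1-\gamma h_j$ gives the exact identity
$$\mathbb Ep(\Delta-\gamma\hat G,\eta_{t+1})=p-\gamma\hat{\mathcal L}p,\qquad\hat{\mathcal L}p=\mathcal Ap+Q+h_j\Big(p-\frac\eta d(\mathcal Ap+Q)\Big).\tag{11}$$
The coefficients of the series $\hat{\mathcal L}p$ do not depend on $t$. The last bracket has norm at most $1+\lambda(sL^2+1)\le2$. Hence
$$N(\hat{\mathcal L}p-\mathcal Ap)\le\mu/8+4s/c\le\mu/4.$$

The terms in the first sum of $Q$ have order at least $w+1$. Those in the second have order at least $2j+2(i-1)+k-i\ge w$. So $\hat{\mathcal L}$ never lowers the order. Define $\mathcal Lp$ by deleting from $\hat{\mathcal L}p$ all terms of order at least $s$.

If $k=0$, then $\hat{\mathcal L}p=h_jp$. If $w=1$, then $j=0$ and $k=1$, and every term of $\hat{\mathcal L}p-\mathcal Ap$ has order at least two. This proves (a).

*Step 2: proof of (10).* Write $p'=\sum_{i=0}^kV_i$, where
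$$V_i=\binom ki(-\gamma)^i\eta_{t+1}^jT[\Delta^{k-i},G^i].$$
By (6), $\|G\|_\circ\le L(1+\rho)$. The term $V_0$ is deterministic. The term $V_1$ is a fixed linear form in $G$, so
$$\|V_1\|_2\le\gamma(sL/r)(1+\rho)\rho^{w-1}.\tag{12}$$
For $i\ge2$ we have $\gamma^id^{i/2}\le\gamma\eta^{i/2}$. Also $\sqrt\eta\le\sqrt\lambda\min\{\rho,1\}$, which gives $\sqrt\eta(1+\rho)\le2\sqrt\lambda\rho$. By (5),
$$\|V_i\|_2\le\gamma\rho^{w-i}\big(sL\sqrt\eta(1+\rho)/r\big)^i\le\gamma4^{-i}\rho^w.\tag{13}$$
If $w\ge2$, then $v(p)=0$, and (12) and (13) prove (10). If $w=1$, the variable in (10) is the centered version of $-\gamma v(p)^T(G-\xi)$. By (6), its $L^2$ norm is at most $\gamma L^2\rho$.

*Step 3: proof of (9).* First let $\rho>1$. Then $|\mathcal Lp(\Delta,\eta)|\le C\rho^s$ and $|V_0-p|\le(j/t)\rho^w\le\gamma\rho^s$. Together with (12) and (13), this gives (9).

Now let $\rho\le1$, so that $|\Delta|\le r\le R$. The deleted terms satisfy $|(\hat{\mathcal L}p-\mathcal Lp)(\Delta,\eta)|\le C\rho^s$. By (11), it remains to bound the change in each $\mathbb EV_i$ when $G$ is replaced by $\hat G$.

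For $i=1$, (5) and (7) bound the change by $\gamma s\|T\|L^{s+1}|\Delta|^s$. For $i\ge2$, replace one factor at a time and use $\|G\|_\circ,\|\hat G\|_\circ\le2L$. The change is at most
$$s^i\gamma^id^{i/2}\,i\,(2L)^{i-1}\|T\|L^{s+1}|\Delta|^s.$$
Finally, $\gamma^id^{i/2}\le\gamma$, $\|T\|=\lambda^{-j}r^{-k}\le C^s$ and $|\Delta|\le\rho$. The total change is therefore at most $\gamma(C\rho)^s$. ∎

**Lemma 3.** *There are linear maps $\mathcal B:\mathcal V_1\to\mathcal V_1$ and $\Pi:\mathcal V_1\to\mathcal V_0$, not depending on $t$, such that, with $\Gamma=I-\Pi$,*
$$\|\Pi\|\le1,\qquad\mathcal L\Gamma=\Gamma\mathcal B,\qquad\|I-\gamma_t\mathcal B\|\le1-\mu\gamma_t/2\quad(t\ge m).$$

*Proof.* For $p\in\mathcal V_1$, write $\mathcal Lp=\mathcal Bp+\mathcal Ep$ with $\mathcal Bp\in\mathcal V_1$ and $\mathcal Ep\in\mathcal V_0$. Let $\mathcal D=\mathcal L|_{\mathcal V_0}$. By (8), $\|\mathcal B-\mathcal A\|\le\mu/4$ on $\mathcal V_1$, $\|\mathcal E\|\le\mu/4$ and $\|\mathcal D\|\le2s/c$.

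Let $\gamma=\gamma_t$ and $1\le k<s$. The form $T[((I-\gamma A)\Delta)^k]$ has norm at most $(1-\mu\gamma)\|T\|$. It differs from $(I-\gamma\mathcal A)T$ by a form of norm at most
$$\sum_{i\ge2}(s\gamma L^2)^i\|T\|\le(\mu\gamma/4)\|T\|.$$
Hence $\|I-\gamma\mathcal B\|\le1-\mu\gamma/2$. By the Neumann series, $\mathcal B$ is invertible and $\|\mathcal B^{-1}\|\le2/\mu$. Define
$$\Pi=-\sum_{i\ge0}\mathcal D^i\mathcal E\mathcal B^{-i-1}.$$
Then $\|\Pi\|\le\frac12\sum_i(4s/(c\mu))^i\le1$ and $\Pi\mathcal B-\mathcal D\Pi=-\mathcal E$. Therefore
$$\mathcal L\Gamma=\mathcal B+\mathcal E-\mathcal D\Pi=\mathcal B-\Pi\mathcal B=\Gamma\mathcal B.\qquad∎$$

## B Results Supporting Theorem 2

### B.1 Proof of Theorem 2

By (C4), $t_0\ge m$. Multiply the expansion in Theorem 1 by $\sqrt n\,a_t$ and sum over $t$. The polynomial vanishes by (2). Lemma 4 gives $\sum_t|a_t|\le4$, and $t_0\ge n/\sqrt c$. The remainders therefore contribute at most
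$$Cc\sqrt{m/n}+\sqrt n(Ccm/n)^{s/2}$$
in $L^2$.

It remains to treat $\sum_ta_tv^TU_t$. Let $u=A^{-1}v$, so that $|u|\le C$. By (3),
$$v^TU_t=-u^T\xi_t+u^T(U_t-U_{t+1})/\gamma_t.$$
Summation by parts gives
$$\sum_ta_tv^TU_t+\frac1n\sum_{t=m}^nu^T\xi_t=\sum_{t=m}^n\Big(\frac1n-a_t\Big)u^T\xi_t+\frac1c\sum_{t=t_0}^{n+1}\big(ta_t-(t-1)a_{t-1}\big)u^TU_t.$$
By independence and Lemma 4, the first sum on the right has $L^2$ norm at most $Cc^{-1/16}n^{-1/2}$.

For the second, (3) and Lemma 5 give
$$\|u^TU_t\|_2^2\le C\sum_{i=m}^{t-1}\gamma_i^2\prod_{l=i+1}^{t-1}(1-\mu\gamma_l)\le\frac{Cc}t.$$
By Lemma 4, the second term has $L^2$ norm at most $C(ct_0)^{-1/2}\le Cc^{-1/4}n^{-1/2}$. ∎

### B.2 Proof of Corollary 1

Choose $c\ge\Lambda^{a_0}$ so that $\mathbb P(\Omega_0^c)\le\beta/2$. We have $\sigma\le C$, $m\le n$ and $m\le2c^3d$. Theorem 2 then bounds $\|(\hat\varphi-\varphi(\theta^*))\mathbb 1_{\Omega_0}\|_2$ by a constant, depending only on $\Lambda$ and $c$, times $n^{-1/2}+(d/n)^{s/2}$. Markov's inequality completes the proof. ∎

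### B.3 Related Lemma

**Lemma 4.** *Under (C4),*
$$\sum_t|a_t|\le4,\qquad\sum_{t=1}^n\Big(a_t-\frac1n\Big)^2\le\frac{Cc^{-1/8}}n,\qquad\sum_{t=t_0}^{n+1}|ta_t-(t-1)a_{t-1}|\le16.$$

*Proof.* Let $\delta=t_0/n\le2c^{-1/2}$, $x_t=t_0/t$ and $M=\max_{[0,1]}|P|$. By (C4), $\delta\le1/(16s^2)$ and $t_0\ge16s^2$. Comparison with the constant polynomial gives $S\le n$.

Markov's inequality for polynomials gives $|P'|\le2J^2M\le2s^2M$ on $[0,1]$. Hence $|P|\ge M/2$ on a subinterval of length $1/(4s^2)$. The points $x_t$ run from $1$ down to $\delta$ with gaps at most $1/t_0$. At least $3t_0/(16s^2)-1\ge t_0/(8s^2)$ of them lie in this subinterval. Thus $n\ge S\ge M^2t_0/(32s^2)$, and
$$M\le6s/\sqrt\delta,\qquad\max_{[0,1]}|P'|\le D:=12s^3/\sqrt\delta.$$

Since $P(0)=1$ and $\sum_{t=t_0}^nx_t\le2n\delta\log(1/\delta)$,
$$\sum_{t=t_0}^n|P(x_t)-1|\le D\sum_{t=t_0}^nx_t\le Cn\delta^{1/4}\le n/4.$$
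The normal equations give $S=\sum_tP(x_t)$. Therefore $S\ge n(1-\delta-C\delta^{1/4})\ge n/2$, and the first claim follows.

Since $\sum_ta_t=1$ and $\sum_ta_t^2=1/S$, the second sum in the lemma equals $1/S-1/n$. This is at most $C\delta^{1/4}/n\le Cc^{-1/8}/n$.

For the third claim, let $h(t)=tP(t_0/t)$. On $[t_0,n]$ we have $|h'(t)|\le1+2Dt_0/t$, so the variation of $h$ there is at most $3n$. Also $|h(t_0)|\le t_0M\le n$, and hence $|h(n)|\le4n$. The sum is at most $8n/S\le16$. ∎

## C Proof of Theorem 3

Let $Z\sim N(\nu,I_d)$ and $f(\theta;Z)=\frac12|\theta-Z|^2-g(\theta)$, where $\|\nabla^jg\|\le1/2$ everywhere for $1\le j\le s+1$. The Hessian of $f$ lies between $I/2$ and $3I/2$, and $\nabla f=\nabla F-(Z-\nu)$. On the ball of radius $2$ around $\theta^*$ we have $|\nabla F|\le3$. So (C1) and (C2) hold with the stated constants whenever $|\theta^*|\le1$.

We give one construction for each term in the maximum, and use the one for the larger term.

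*The term $n^{-1/2}$.* Take $g=0$ and $\nu=\pm e_1/(2\sqrt n)$. The total variation distance between the two laws of the sample is $2\Phi(1/2)-1<1/2$, where $\Phi$ is the standard normal distribution function. So every estimator errs by at least $1/(2\sqrt n)$, with probability at least $1/4$, under one of them.

*The term $(d/n)^{s/2}$.* Let $h^2=(d-1)/(100n)$. In the hyperplane $\{x_1=0\}$, take a maximal $2h$-separated subset $\{\nu_1,\dots,\nu_M\}$ of the ball of radius $8h$ around the origin. Comparing volumes gives $M\ge4^{d-1}$.

Let $\psi(x)=x_1\chi(|x|^2)$, where $\chi$ is a fixed smooth function equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. The derivatives of $\psi$ up to order $s+1$ have norms at most some $K_s\ge1$ that does not depend on $d$. For signs $\omega\in\{\pm1\}^M$, put
$$g(\theta)=\frac{h^{s+1}}{2K_s}\sum_{i=1}^M\omega_i\,\psi\Big(\frac{\theta-\nu_i}h\Big).$$
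The supports are disjoint and $h\le1/10$, so $g$ satisfies the required derivative bounds. When $\nu=\nu_i$, the equation $\theta-\nu_i=\nabla g(\theta)$ is solved by
$$\theta^*=\nu_i+\frac{h^s}{2K_s}\omega_ie_1.$$
This is the unique minimizer, and $|\theta^*|\le1$. Its first coordinate is $\omega_ih^s/(2K_s)$.

It remains to choose signs that are hard to test. Let $\mathsf L_i$ be the likelihood ratio of the sample under $\nu_i$ with respect to $\nu=0$. Then
$$\mathbb E_0\mathsf L_i^2=e^{n|\nu_i|^2}\le e^{0.64(d-1)}\le2^{d-1}.$$
For independent uniform signs,
$$\mathbb E_\omega\mathbb E_0\Big(\frac1M\sum_i\omega_i\mathsf L_i\Big)^2\le\frac{2^{d-1}}M\le\frac14.$$
We can therefore fix $\omega$ with $\mathbb E_0|M^{-1}\sum_i\omega_i\mathsf L_i|\le1/2$.

Let $\hat\omega\in\{\pm1\}$ be the sign of $T$, with ties broken arbitrarily. Then
$$\frac1M\sum_i\mathbb P_{\nu_i}(\hat\omega\ne\omega_i)=\frac12-\frac12\mathbb E_0\Big[\hat\omega\,\frac1M\sum_i\omega_i\mathsf L_i\Big]\ge\frac14.$$
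A wrong sign forces $|T-\theta_1^*|\ge h^s/(2K_s)$. Since $h^2\ge d/(150n)$, the theorem follows. ∎

## D Proof of Theorem 4

In both regimes, (C4) holds for large $n$, $C/c\to0$ and $\varepsilon_n\to0$. In (R1) this is immediate. In (R2), $Cc^{-1/16}\to0$ by the choice of $\kappa'$, and $Cc\sqrt{m/n}\le Cc^{-1/2}$. Also $Ccm/n\le1/e$ for large $n$, so the last term of $\varepsilon_n$ is at most $n^{-1/2}$.

Replica $b$ is SGD for the loss $Wf(\theta;Z)$, with i.i.d. data $(Z_t,W_t^{(b)})$. This loss has the same objective $F$ and satisfies (C2) with $2L$ in place of $L$. Since $2\Lambda\le\Lambda^2$, the previous paragraph applies to it too.

Put $X_t=-v^TA^{-1}\xi_t/\sigma$. Theorems 1 and 2 give
$$\frac{\sqrt n(\hat\varphi-\varphi(\theta^*))}\sigma=\frac1{\sqrt n}\sum_{t=m}^nX_t+o_P(1),$$
$$\frac{\sqrt n(\hat\varphi^{(b)}-\hat\varphi)}\sigma=\frac1{\sqrt n}\sum_{t=m}^n(W_t^{(b)}-1)X_t+o_P(1).$$
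Here $\mathbb EX_t=0$, $\mathbb EX_t^2=1$, $\mathbb EX_t^4\le C/\sigma^4=o(n)$ and $m/n\to0$.

The vectors $X_t(1,W_t^{(1)}-1,\dots,W_t^{(B)}-1)$ are i.i.d. with identity covariance. By Lyapunov's theorem, the $B+1$ statistics above converge jointly to independent standard normal variables. This proves (a). The continuous mapping theorem gives (c).

For (b), the moment bound gives $n^{-1}\sum_tX_t^2\to1$ and $n^{-3/2}\sum_t|X_t|^3\to0$ in probability. Apply the Berry–Esseen theorem conditionally on the data. It shows that the conditional law of $n^{-1/2}\sum_t(W_t^{(1)}-1)X_t$ tends to $N(0,1)$ in Kolmogorov distance, in probability.

By Markov's inequality, the $o_P(1)$ remainder exceeds any fixed level with a $\mathbb P_*$-probability that tends to zero in probability. So the same limit holds for $\sqrt n(\hat\varphi^{(1)}-\hat\varphi)/\sigma$. Together with (a) and the continuity of the normal distribution function, this proves (b). ∎

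## E Auxiliary Technical Lemma

**Lemma 5.** *Let $0<a\le m$, $0\le b\le a/2$ and $H\ge0$. Suppose that nonnegative numbers $e_t$ satisfy $e_{t+1}\le(1-a/t)e_t+Ht^{-1-b}$ for $t\ge m$. Then*
$$e_t\le\max\{e_mm^b,\,2H/a\}\,t^{-b}.$$
*In particular,*
$$\prod_{l=m}^{t-1}\Big(1-\frac al\Big)\le\Big(\frac mt\Big)^b,\qquad\sum_{i=m}^{t-1}i^{-1-b}\prod_{l=i+1}^{t-1}\Big(1-\frac al\Big)\le\frac2a\,t^{-b}.$$

*Proof.* Let $M$ be the maximum in the statement. If $e_t\le Mt^{-b}$, then
$$e_{t+1}\le Mt^{-b}\Big(1-\frac a{2t}\Big)\le Mt^{-b}\Big(1-\frac bt\Big)\le M(t+1)^{-b}.$$
The first claim follows by induction. The other two are the cases $(e_m,H)=(1,0)$ and $(e_m,H)=(0,1)$. ∎

## F Supplementary Results for the Examples

**The derivative bound in (4).** Each loss in Section 5 extends holomorphically to a strip of fixed width around $\mathbb R^k$, with polynomial growth in $(z,y)$. Cauchy's estimate gives the bound. Trainable output weights of a network are included by taking some of the $x_i$ to be deterministic coordinate vectors.

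**Condition (C2).** Let $X$ be the $d\times k$ matrix with columns $x_i$. Then
$$|\nabla^jf(\theta;Z)[u_1,\dots,u_j]|\le(Kj)^{Kj}(1+|X^T\theta|+|y|)^K\prod_{i=1}^j|X^Tu_i|.$$
For $j\le s+1$ there are at most $s+2$ random factors. On a ball of constant radius, (4) bounds the $L^{2s(s+2)}$ norm of each by a fixed power of $s$. Hölder's inequality gives (C2) for every $s$, with $L$ at most a fixed power of $s$. Condition (C3) is immediate for a linear functional. Thus (R2) applies once $\mu$ and $R$ are constants.

**Condition (C1) in Example 1.** We use the truncation argument of Mei et al. (2018). Take $R=2K$ and $\Delta=\theta-\theta^*$ with $|\Delta|\le R$. Since $\nabla F(\theta^*)=0$,
$$\langle\nabla F(\theta),\Delta\rangle=\mathbb E\big[(g(x^T\theta)-g(x^T\theta^*))\,x^T\Delta\cdot\zeta\big],$$
where $\zeta=1$ for the logistic loss and $\zeta=g'(x^T\theta)$ for the squared loss.

The integrand is nonnegative. On the event $E=\{|x^T\theta|\le M,\ |x^T\theta^*|\le M\}$, it is at least $g'(M)^2(x^T\Delta)^2$. By the Cauchy–Schwarz inequality and (4),
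$$\mathbb E[(x^T\Delta)^2\mathbb 1_E]\ge\big(K^{-1}-16K^2\,\mathbb P(E^c)^{1/2}\big)|\Delta|^2.$$
Markov's inequality gives $\mathbb P(E^c)\le4K^2/M$. For a large constant $M$, (C1) therefore holds with $\mu=g'(M)^2/(2K)$ and $\theta_m=0$.

**Condition (C1) in Example 2.** The bound above with $s=2$ gives $\|\nabla^3F\|\le K_3$ within distance one of $\theta^*$, for a constant $K_3$. If $\nabla^2F(\theta^*)\succeq2\mu I$, then $\nabla^2F\succeq\mu I$ within distance $R=\min\{1,\mu/K_3\}$. This gives the inequality in (C1).
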